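# Undiversifiable Supply Risk in Strategically Formed Supply Chain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a large base of small, independent suppliers make total supply predictable? We study this question in the network formation game of Amelkin and Vohra, with wholesale prices held fixed. For any given network the answer is yes. In equilibrium it can be no. For every number $n\ge2$ of retailers, we construct chains with arbitrarily many i.i.d. suppliers and two price levels in which every correlated equilibrium keeps the coefficient of variation of total supply above a positive constant depending only on $n$. When suppliers may also differ in size, we find the exact order of this effect. As individual suppliers become negligible, the worst-case coefficient of variation of the least risky Nash equilibrium is $\Theta(1/\sqrt n)$. For large $n$, two supplier sizes and one common price attain this order. We also give a counterexample to the claim that sufficiently many retailers guarantee a pure equilibrium.

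*Key words:* supply chain network; strategic network formation; yield uncertainty; aggregate risk

## 1. Introduction

The case for diversifying a supply base rests on the law of large numbers. If output comes from $K$ comparable suppliers with independent yields, its standard deviation is of order $1/\sqrt K$ times its mean. Amelkin and Vohra (2019) ask how much diversification competing retailers choose. In their model, retailers pay for links, split each supplier's output equally, and sell it in a common market. They study pure equilibria and conclude that too few suppliers are used. Even so, a pure equilibrium with many active suppliers has nearly deterministic output.

In this paper we determine how far that guarantee extends to equilibria in general. The obstacle is that a retailer holds two kinds of links. An exclusive link brings new output to the market and lowers the price. A link to a supplier that rivals already use leaves output unchanged, so it acts as a bet on the price. A retailer can add shared links while closing exclusive ones, or do the reverse. In the chains we construct, some such move is profitable whenever total supply is predictable. Retailers must therefore randomize over whole blocks of suppliers, and this randomness does not average out.

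Let $\rho$ be the coefficient of variation of total supply, and let $\varepsilon$ be the ratio of the largest supplier's capacity to expected total supply. Every fixed network has $\rho^2\le\varepsilon$. Our findings, all for fixed wholesale prices, are as follows.

1. Pure equilibria can fail to exist for all $n\ge7$, even with identical suppliers and a common price (Proposition 1). This contradicts Theorem 1 of Amelkin and Vohra (2019).
2. Every symmetric Nash equilibrium satisfies $\rho^2\le\varepsilon+2/(n+1)$ (Theorem 1). With identical suppliers and a common price, some equilibrium satisfies $\rho^2\le\varepsilon$ (Proposition 2).
3. For every $n\ge2$, there are chains with i.i.d. suppliers, two prices and arbitrarily small $\varepsilon$ in which every correlated equilibrium has $\rho\ge n^{-7/2}/3000$ (Theorem 2).
4. For all large $n$, there are chains with two supplier sizes, one price and arbitrarily small $\varepsilon$ in which every Nash equilibrium has $\rho\ge1/(33\sqrt n)$ (Theorem 3).

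Thus no selection among Nash equilibria improves the term $2/(n+1)$ by more than a constant factor. We have not tried to optimize the constants.

The next section reviews related work, and Section 3 sets up the model. Section 4 contains the counterexample and the upper bounds. Sections 5 and 6 contain the lower bounds.

## 2. Prior Work

Our results connect two lines of research. The first concerns *sourcing under yield uncertainty*. Anupindi and Akella (1993) study diversification by one buyer. Babich et al. (2007) and Deo and Corbett (2009) add competition.

The closest work is Amelkin and Vohra (2019), whose fixed-price game we use; we follow the numbering of their arXiv version. They take the number of retailers to be as large as the other parameters require, whereas we track the dependence on it. In a different model with market-clearing wholesale prices, Amelkin and Vohra (2020) find that competition amplifies output risk because retailers gather on a single supplier. In our examples the risk persists although the expected number of active suppliers is arbitrarily large.

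The second line concerns *endogenous aggregate risk*. Jovanovic (1987) shows that strategic interaction can turn independent shocks into aggregate ones. Gabaix (2011) traces aggregate risk to large firms, and Elliott et al. (2022) show that supply networks can amplify small common shocks. Our lower bounds need no exogenous shock: they hold even for deterministic yields.

The incentive we exploit is known from work on futures manipulation (Newbery 1984, Kumar and Seppi 1992). In particular, Muermann and Shore (2005) show that a spot monopolist randomizes a hidden futures position and then uses its market power to profit from it. The present game has no futures market. Our contribution is to show that equal sharing of supply creates the same incentive, and to bound the resulting risk over all equilibria of an oligopoly.

## 3. Preliminaries

There are $n\ge2$ retailers and $m$ suppliers. The supplies $S_j\in[0,S^{max}]$ are independent, with means $\mu_j>0$ and variances $\sigma_j^2$. Supplier $j$ charges a fixed price $w_j\ge0$.

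Retailer $i$ chooses a set $g_i$ of suppliers and pays $c>0$ per link. In the network $g=(g_1,\dots,g_n)$, supplier $j$ has degree $d_j$. It is *active* if $d_j>0$ and *vacant* otherwise. Total supply $T$ is the sum of $S_j$ over active suppliers. With $\Delta=mS^{max}$, retailer $i$ earns
$$\sum_{j\in g_i}\Big((\Delta-T-w_j)\frac{S_j}{d_j}-c\Big).$$

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $K$ | number of active suppliers |
| $X=\sum_{j:\,d_j>0}\mu_j$ | planned supply |
| $Q_i=\sum_{j\in g_i}\mu_j/d_j$ | share of retailer $i$, so that $\sum_iQ_i=X$ |
| $b_j=\Delta-w_j-\sigma_j^2/\mu_j$ | net demand intercept for supplier $j$ |
| $\gamma_j=c/\mu_j$ | link cost per unit of mean supply |
| $a_j=\mathbb P[d_j>0]$ | probability that supplier $j$ is active |

For an active supplier, $\mathbb E[S_jT\mid g]=\mu_jX+\sigma_j^2$. The expected payoff in network $g$ is therefore
$$u_i(g)=\sum_{j\in g_i}\mu_j\Big(\frac{b_j-X}{d_j}-\gamma_j\Big).\tag{1}$$

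All our examples satisfy $b_j\ge\mu_j+\gamma_j$, which is Assumption 1 of Amelkin and Vohra (2019). Multiplying supplies and prices by $\lambda$, and $c$ by $\lambda^2$, multiplies all payoffs by $\lambda^2$. We may thus choose the unit of supply freely.

**Definition 1 (Equilibria).** A *correlated equilibrium* is a random network, independent of the supplies, in which no retailer $i$ gains in expectation by replacing $g_i$ with a possibly randomized function of $g_i$. It is a *Nash equilibrium* if the $g_i$ are independent. A Nash equilibrium is *symmetric* if the $g_i$ are identically distributed, and *pure* if they are deterministic.

**Definition 2 (Risk and Granularity).** A random network with $\mathbb ET>0$ has *supply risk* $\rho=\operatorname{sd}(T)/\mathbb ET$ and *granularity* $\varepsilon=S^{max}/\mathbb ET$.

Conditioning on the network gives
$$\mathbb ET=\mathbb EX=\sum_j\mu_ja_j,\qquad \operatorname{Var}T=\operatorname{Var}X+\sum_j\sigma_j^2a_j.\tag{2}$$
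Since $S_j^2\le S^{max}S_j$, we have $\sigma_j^2/\mu_j\le S^{max}$ and
$$\sum_j(\mu_j^2+\sigma_j^2)a_j\le S^{max}\,\mathbb ET.\tag{3}$$
In particular, every fixed nonempty network has $\rho^2\le\varepsilon$.

## 4. Equilibrium Analysis with Fixed Prices

### 4.1. Pure Equilibria

We begin with the conditions that come from changing a single link.

**Lemma 1 (Adding and Dropping a Link).** *In every correlated equilibrium, for every supplier $j$,*
$$\mathbb E\Big[(n-d_j)\Big(\frac{b_j-X}{d_j+1}-\gamma_j\Big)-\mathbf 1_{\{d_j=0\}}(n\mu_j+X)\Big]\le0,\tag{4}$$
$$\mathbb E\Big[\gamma_jd_j-\mathbf 1_{\{d_j>0\}}(b_j-X)+\mathbf 1_{\{d_j=1\}}(Q_{o(j)}-\mu_j)\Big]\le0.\tag{5}$$
*Here $o(j)$ is the retailer linked to $j$ when $d_j=1$, so that $Q_{o(j)}\ge\mu_j$.*

*Proof of Lemma 1:* Consider the deviation that adds $j$ whenever $j\notin g_i$. Divided by $\mu_j$, its gain is $(b_j-X)/(d_j+1)-\gamma_j$ if $d_j>0$, and $b_j-X-\mu_j-\gamma_j-Q_i$ if $d_j=0$. Summing over retailers gives (4).

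Now consider dropping $j$ whenever $j\in g_i$. Divided by $\mu_j$, the gain is $\gamma_j-(b_j-X)/d_j$, plus $Q_i-\mu_j$ if $d_j=1$. Summing over retailers gives (5). ∎

**Proposition 1 (Nonexistence of Pure Equilibria).** *Let $m\ge5$, and let each supply equal $9$ with probability $8/9$ and $0$ otherwise. Let $c=64$ and $w_j=9(m-5)$ for all $j$. Then there is no pure equilibrium for any $n\ge7$.*

*Proof of Proposition 1:* Here $\mu_j=\sigma_j^2=\gamma_j=8$ and $b_j=44$, so a link pays $(352-64K)/d_j-64$.

If $K\ge5$, every link loses money, and any linked retailer gains by leaving. If $K\le3$, the left side of (4) for a vacant supplier is $n(28-8K)-8K\ge4n-24>0$. Hence $K=4$. A shared link then loses money and can be dropped without changing $K$, so all four links are exclusive.

A retailer with $r\ge1$ links earns $32r$. Suppose it drops one link and links to the $4-r$ suppliers held by its rivals. Then $K=3$, and it earns $96(r-1)+16(4-r)=80r-32>32r$. ∎

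The proof of Lemma 2 in Amelkin and Vohra (2019) misses this last deviation. Dropping an exclusive link raises the price, and suppliers that were not worth sharing may then become so. We therefore turn to mixed equilibria.

### 4.2. Upper Bounds on Supply Risk

The game is finite and symmetric, so it has a symmetric Nash equilibrium (Nash 1951).

**Theorem 1 (Risk in Symmetric Equilibria).** *For any independent supplies and any fixed prices, every symmetric Nash equilibrium satisfies*
$$\operatorname{Var}T\le S^{max}\,\mathbb ET+\frac{2}{n+1}(\mathbb ET)^2.$$

*Proof of Theorem 1:* Fix a retailer $i$ and let $p_j=\mathbb P[j\in g_i]$. Let $B_j\sim\operatorname{Bin}(n-1,p_j)$ count the other retailers linked to $j$, and let $X_{-i}$ be the planned supply without the links of $i$. Put
$$\alpha_j=\frac{\mu_j}{B_j+1},\qquad\beta_j=\mu_j\mathbf 1_{\{B_j=0\}}\le\alpha_j,\qquad R_i=X-X_{-i}=\sum_{j\in g_i}\beta_j\le Q_i.$$
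Then (1) becomes
$$u_i=\sum_{j\in g_i}\big(\alpha_j(b_j-X_{-i})-c\big)-Q_iR_i.\tag{6}$$

Let $i$ deviate by including each $j$ independently with probability $p_j$. The sum in (6) keeps its expectation, so the deviation cannot lower $\mathbb E[Q_iR_i]$. Hence
$$\mathbb ER_i^2\le\mathbb E[Q_iR_i]\le\mathbb E\Big[\Big(\sum_jp_j\alpha_j\Big)\Big(\sum_jp_j\beta_j\Big)\Big]+\sum_jp_j(1-p_j)\,\mathbb E[\alpha_j\beta_j].\tag{7}$$
The last sum equals $\sum_j\mu_j^2p_j(1-p_j)^n$, which is at most $\frac1n\sum_j\mu_j^2a_j$.

For the first term, note that
$$\mathbb E\frac{p_j^2}{(B_j+1)^2}\le\mathbb E\frac{2p_j^2}{(B_j+1)(B_j+2)}=\frac{2\,\mathbb P[\operatorname{Bin}(n+1,p_j)\ge2]}{n(n+1)}\le\frac{2a_j^2}{n(n+1)}.$$
The last step holds because two successes require a first success within $n$ trials, followed by another within at most $n$ trials. By $\beta_j\le\alpha_j$ and Minkowski's inequality, the first term on the right of (7) is at most $2(\mathbb EX)^2/(n(n+1))$.

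We now use the Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1). If $Z$ is a square-integrable function of independent variables and $Z_i$ does not depend on the $i$-th of them, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$. Thus
$$\operatorname{Var}X\le\sum_i\mathbb ER_i^2\le\frac{2(\mathbb EX)^2}{n+1}+\sum_j\mu_j^2a_j.$$
The claim follows from (2) and (3). ∎

The next result shows that a lower bound for all equilibria needs some difference between suppliers.

**Proposition 2 (Homogeneous Chains).** *If supplies are i.i.d. and all prices are equal, some Nash equilibrium has $\operatorname{Var}T\le S^{max}\,\mathbb ET$.*

*Proof of Proposition 2:* The case $m=1$ is immediate, so let $m\ge2$. Restrict each retailer to choosing a number $k$ and linking to a uniformly random set of $k$ suppliers. Take a symmetric equilibrium of this restricted game. Against it, all sets of the same size earn the same payoff, so it is an equilibrium of the full game.

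Let $p=\mathbb Ek/m$. If $p=1$, the network is fixed. Otherwise, by (6), the payoff from $k$ links is linear in $k$ minus $k(k-1)\mathbb E[\alpha_1\beta_2]$, and so is strictly concave. Hence $k$ is supported on at most two adjacent integers. Such a law minimizes variance among integer-valued laws with its mean, so $\operatorname{Var}k\le mp(1-p)$.

A retailer therefore omits two given suppliers with probability
$$\frac{\mathbb E[(m-k)(m-k-1)]}{m(m-1)}\le(1-p)^2.$$
It follows that the activity indicators are pairwise nonpositively correlated. Thus $\operatorname{Var}X\le\sum_j\mu_j^2a_j$, and (2) and (3) apply. ∎

## 5. Supply Risk Under Heterogeneous Prices

### 5.1. Chains with Two Supplier Groups

Both of our constructions have the following form.

**Definition 3 (Two-Group Chain).** The suppliers are split into a *core* $H$ of total mean supply $n$ and a *pool* $L$ of total mean supply $\Lambda$. Core suppliers have common parameters $(\mu_H,b_H,\gamma_H)$, and pool suppliers have common parameters $(\mu_L,b_L,\gamma_L)$. We write $z=b_L-\gamma_L=(n+1)\tau$ and assume $\tau>0$.

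The *mass* of a set of suppliers is its total mean supply. In a given network we use four masses:

- $U$ is the mass of vacant core suppliers;
- $\ell$ is the mass of active pool suppliers, so that $X=n-U+\ell$;
- $s_i$ is the mass of pool suppliers linked only to retailer $i$;
- $s=\sum_is_i$, so that the shared pool suppliers have mass $\ell-s\ge0$.

Shared suppliers have degree at least two. Summing (1) over retailers therefore gives
$$\sum_iu_i\le(n-U)(b_H-X)-\gamma_H\sum_{j\in H}\mu_Hd_j+\ell(z-X)-\gamma_L(\ell-s).\tag{8}$$

A large pool keeps expected supply from falling much below the Cournot level $n\tau$.

**Lemma 2 (Minimum Supply).** *Every correlated equilibrium of a two-group chain has*
$$\mathbb EX\ge n\tau-\mu_L-n\tau b_L/\Lambda.$$

*Proof of Lemma 2:* For $j\in L$, the integrand in (4) is at least
$$n(z-\mu_L)-(n+1)X-nb_L\mathbf 1_{\{d_j>0\}}.$$
Indeed, equality holds if $d_j=0$, and otherwise the integrand is at least $-n(X+\gamma_L)$.

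The average of $a_j$ over $L$ is $\mathbb E\ell/\Lambda\le\mathbb EX/\Lambda$. Averaging (4) over $L$ and dividing by $n+1$ yields $\mathbb EX\ge n\tau-\mu_L-b_L\mathbb EX/\Lambda$. This proves the claim if $\mathbb EX\le n\tau$, and the claim is trivial otherwise. ∎

### 5.2. Correlated Equilibrium Analysis

**Theorem 2 (Undiversifiable Risk with Identical Suppliers).** *Fix $n\ge2$ and any supply distribution on $[0,S^{max}]$ with positive mean. For every sufficiently large $m$, there are a link cost and a price vector with two distinct values such that the chain with $m$ i.i.d. suppliers has the following property. Every correlated equilibrium satisfies*
$$\mathbb EK=\Theta(m),\qquad\operatorname{Var}K=\Theta(m^2),\qquad\rho\ge\frac1{3000\,n^{7/2}}.$$
*The implied constants depend only on $n$.*

In the construction, a core link is profitable at the Cournot level of supply, even when all retailers share it. Yet if everyone holds the whole core, a retailer gains by leaving the core and expanding in the pool. Some core links must therefore be omitted, and only a fluctuating price can justify omitting them.

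*Proof of Theorem 2:* Put
$$q=8n,\quad\tau=q+1,\quad\gamma=2\tau,\quad b_L=\gamma+(n+1)\tau,\quad b_H=n\gamma+n\tau+\tfrac18,\quad\Lambda_0=32n\tau^2b_L.$$
Let $N$ be the largest even integer with $(n+\Lambda_0)N\le m$, and take $m$ so large that $N\ge4\tau$. Choose units in which the mean supply is $\mu=1/N$, and set $c=\gamma\mu$.

Place $nN$ suppliers in the core and the rest in the pool, so that $\Lambda\ge\Lambda_0$. The prices $w_j=\Delta-\sigma^2/\mu-b_j$ are nonnegative, because
$$\Delta-\sigma^2/\mu\ge(m-1)S^{max}\ge\Lambda\ge\max(b_H,b_L).$$

Fix a correlated equilibrium, and write $\xi=X-n\tau$ and $y=\frac18-\xi$. Then
$$z-X=\tau-\xi,\qquad b_H-X=n\gamma+y,\qquad\ell=nq+\xi+U.$$

*Step 1: $|\mathbb E\xi|\le1/16$.* Lemma 2 gives $\mathbb E\xi\ge-\frac1{4\tau}-\frac1{32\tau}\ge-\frac1{16}$.

For the upper bound, let $f_i=\sum_{j\in g_i\cap H}\mu/d_j$. Then $Q_i\ge s_i+f_i$ and $\sum_if_i=n-U$. Multiply (5) by $\mu$ and sum over $j\in L$. Per unit of mass, an exclusive supplier of retailer $i$ contributes $Q_i-\mu-\tau+\xi$, and a shared supplier contributes at least $\tau+\xi$. Hence
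$$\mathbb E\Big[\sum_is_i(s_i+f_i-\tau)+\tau(\ell-s)+\ell\xi-\mu s\Big]\le0.\tag{9}$$

Since $\tau=q+1$,
$$\begin{aligned}s_i(s_i+f_i-\tau)&=q(s_i+f_i-\tau)+(s_i-q)^2+(s_i-q)(f_i-1)\\&\ge q(s_i+f_i-\tau)-\tfrac14(f_i-1)^2.\end{aligned}$$
We have $\sum_i(s_i+f_i-\tau)=\xi-(\ell-s)$. Since $0\le U\le n$ and $n\ge2$, we also have
$$\sum_i(f_i-1)^2\le(n-U)^2-2(n-U)+n\le n(n-1).$$
Finally,
$$\ell\xi=nq\xi+\xi^2+U\xi\ge nq\xi-\frac{n^2}4,\qquad\mu s\le\mu X\le\frac n4+\mu\xi.$$
Substituting these bounds into (9) gives $((n+1)q-\mu)\,\mathbb E\xi\le n^2/2$. The coefficient is at least $nq=8n^2$, so $\mathbb E\xi\le1/16$.

*Step 2: core links are omitted.* Let $M=\sum_{j\in H}\mu(n-d_j)$ and $t=q+\frac12$. Suppose retailer $i$ replaces all its links by links to a uniformly random set of $tN$ pool suppliers. Planned supply becomes $X'\le X-s_i+t$.

Per unit of mass, a new link pays $z-X'$ if it is exclusive. Otherwise it pays at least $-X'-\gamma=z-X'-b_L$. Given $g$, each new link is shared with probability at most $\ell/\Lambda$. The expected payoffs of these $n$ unilateral deviations, given $g$, thus sum to at least
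$$t\big(n(\tau-\xi)+s-nt\big)-ntb_L\ell/\Lambda.$$
By (8), the current payoffs sum to at most
$$(n-U)y-n\gamma U+\gamma M+\ell(\tau-\xi)-\gamma(\ell-s).$$

Subtract the second expression from the first. Using $\ell=nq+\xi+U$, $2t=q+\tau$ and $t^2-q\tau=\frac14$, the difference equals
$$\frac n8+\frac{n-1}2\xi+\xi^2+(\gamma-t)(\ell-s)+\Big(n\gamma-\frac38\Big)U-\gamma M-\frac{ntb_L\ell}{\Lambda}.$$
Its expectation is nonpositive, and its third, fourth and fifth terms are nonnegative. By Step 1, $\frac{n-1}2\mathbb E\xi\ge-n/32$. Also $t\,\mathbb E\ell\le(\tau-\frac12)(n\tau+\frac1{16})\le n\tau^2$, so the last term has expectation at least $-n/32$.

It follows that $\gamma\,\mathbb EM\ge n/16$. The core has mass $n$, so some $j\in H$ satisfies
$$\mathbb E[n-d_j]\ge\frac1{16\gamma}.\tag{10}$$

*Step 3: omitted links force variance.* For this $j$, put
$$\theta=\frac{n-d_j}{d_j+1}+\mathbf 1_{\{d_j=0\}},\qquad\text{so that}\qquad\frac{n-d_j}n\le\theta\le n+1.$$
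The integrand in (4) is at least $\theta y$. For $d_j=n$, both vanish. For $0<d_j<n$, this follows from $n\gamma/(d_j+1)\ge\gamma$. For $d_j=0$, the integrand is
$$(n+1)y+n(n-1)\gamma-n\mu-n\tau-\tfrac18\ge(n+1)y.$$

Thus $\mathbb E[\theta y]\le0$, while $\mathbb Ey\ge1/16$ by Step 1. By the Cauchy–Schwarz inequality,
$$\frac{\mathbb E\theta}{16}\le\mathbb E[\theta(\mathbb Ey-y)]\le\sqrt{(n+1)\,\mathbb E\theta}\;\operatorname{sd}(X).$$
Together with (10), this gives
$$\operatorname{Var}X\ge\frac1{4096\,\gamma\,n(n+1)}\ge\frac1{324^2n^3}.$$
Since $\mathbb EX\le n\tau+\frac1{16}\le9n^2$, the bound on $\rho$ follows from (2). The claims about $K$ follow from $K=NX\le m$ and $N=\Theta(m)$. ∎

For a fixed supply distribution, yield uncertainty contributes $O(m)$ to the variance of total supply. In Theorem 2, network formation contributes order $m^2$, which is the largest order possible. A mediator who sends private recommendations to the retailers cannot remove it.

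## 6. Supply Risk Under Heterogeneous Supply Means

We now let suppliers differ in size, and match the dependence on $n$ in Theorem 1. We need a standard type of estimate, proved in the Appendix.

**Lemma 3 (Concentration of Shares).** *Let $d$ be a sum of independent Bernoulli variables, with mean $D$. Then*
$$\mathbb P[d=0]\le e^{-D},\qquad\mathbb E\frac1{d+1}\ge\frac1{D+1},\qquad\operatorname{sd}\Big(\frac1{d+1}\Big)\le\min\Big\{\frac{\sqrt5}{D^{3/2}},\frac2{D+1}\Big\}.$$

**Theorem 3 (Matching Lower Bound).** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $\varepsilon_0>0$, and fix any yield distribution on $[0,1]$ with positive mean. There is a chain with two supplier capacities, i.i.d. proportional yields from this distribution, and one common wholesale price, in which every Nash equilibrium satisfies*
$$\varepsilon\le\varepsilon_0\qquad\text{and}\qquad\rho\ge\frac1{33\sqrt n}.$$

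Here the core suppliers are large, so links to them are cheap per unit of supply. If supply is predictable, about a quarter of the retailers link to each of them. Some retailer then gains by linking to the whole core and closing its pool suppliers.

*Proof of Theorem 3:* Take a two-group chain with $nN$ core suppliers and
$$\mu_H=\frac1N,\quad c=\frac{\mu_H}4,\quad\gamma_H=\frac14,\quad\gamma_L=\frac n{16}-2,\quad\mu_L=\frac c{\gamma_L},\quad\Lambda\ge n^3.$$
Each capacity is the supplier's mean divided by the mean yield, and $S^{max}$ is the larger capacity. Take $N$ so large that $S^{max}\le\min(1/n,\varepsilon_0)$.

Choose the common price so that $b_L=33n/16$. This price is nonnegative, since $(m-1)S^{max}\ge\Lambda\ge b_L$. Then $z=2n+2$, $\tau=2$ and $|b_H-b_L|\le S^{max}\le1/n$.

Fix a Nash equilibrium and let $\nu=\operatorname{sd}(X)$. Asymptotic notation refers to $n\to\infty$. It is uniform in $N$, $\Lambda$, the yield distribution and the equilibrium.

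*Step 1: expected supply.* Lemma 2 gives $\mathbb EX\ge2n-O(1/n)$, and hence $\mathbb E\ell\ge n-O(1/n)$. In particular, $\varepsilon\le\varepsilon_0$.

For $j\in L$, the integrand in (5) is at least $\mathbf 1_{\{d_j>0\}}(X-z)$, so $\mathbb E[\ell(z-X)]\ge0$. Since $\operatorname{Cov}(\ell,X)=\nu^2+\operatorname{Cov}(U,X)$, we get
$$0\le\mathbb E[\ell(z-X)]\le(z-\mathbb EX)\,\mathbb E\ell+\nu\operatorname{sd}(U).\tag{11}$$
As $\operatorname{sd}(U)\le n/2\le\mathbb E\ell$, it follows that
$$2n-O(1/n)\le\mathbb EX\le2n+2+\nu.\tag{12}$$

If $\nu>\sqrt n/16$, then (2) and (12) give $\rho\ge\nu/(2n+2+\nu)\ge1/(33\sqrt n)$ for large $n$. We therefore assume $\nu\le\sqrt n/16$ and derive a contradiction.

*Step 2: core degrees.* Let $V=b_H-X$. By (12), $\mathbb EV=n/16+O(\sqrt n)$. For $j\in H$, put
$$D_j=\mathbb Ed_j,\qquad\psi_j=\frac{n-d_j}{d_j+1}=\frac{n+1}{d_j+1}-1.$$
By (5),
$$D_j/4\le\mathbb E[V\mathbf 1_{\{d_j>0\}}]\le\mathbb EV+\nu.\tag{13}$$
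So $D_j\le n/4+O(\sqrt n)\le(n-1)/2$. Retailers choose independently, so Lemma 3 applies to $d_j$ and gives
$$\mathbb E\psi_j\ge\frac{n-D_j}{D_j+1},\qquad\operatorname{sd}(\psi_j)\le\frac{2(n+1)}{D_j+1}\le4\,\mathbb E\psi_j.$$

Let $V'=V-\mu_H-X/n$. Since $\mathbf 1_{\{d_j=0\}}\le\psi_j/n$, inequality (4) yields
$$\big(\mathbb EV'-4\operatorname{sd}(V')\big)\,\mathbb E\psi_j\le\mathbb E[\psi_jV']\le\frac{n-D_j}4\le\frac{D_j+1}4\,\mathbb E\psi_j.$$
The first factor on the left is $n/16+O(\sqrt n)$. Hence $D_j=n/4+O(\sqrt n)$ for every $j\in H$.

Core suppliers are therefore rarely vacant:
$$\mathbb P[d_j=0]\le e^{-n/5},\qquad\mathbb EU^2\le n\,\mathbb EU\le n^2e^{-n/5}.$$
Put $W=V-U=b_H-n-\ell$. As $\mathbb EV^2=O(n^2)$, the Cauchy–Schwarz inequality gives $\mathbb E[V\mathbf 1_{\{d_j=0\}}]=o(1)$. Using the first inequality in (13), we obtain
$$\mathbb EW\ge D_j/4-o(1),\qquad\operatorname{sd}(W)\le\sqrt n/16+o(1).\tag{14}$$

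*Step 3: linking to the whole core.* Suppose retailer $i$ deviates to $g_i'=H$. Planned supply becomes $n+\ell-s_i$, and the retailer earns
$$\sum_{j\in H}\mu_H\Big(\frac{W+s_i}{d_{ij}}-\frac14\Big),$$
where $d_{ij}=d_j$ if $j\in g_i$ and $d_{ij}=d_j+1$ otherwise. Note that
$$\sum_i\frac1{d_{ij}}=\psi_j+\mathbf 1_{\{d_j>0\}},\qquad\frac1{d_{ij}}\ge\frac1{d_j+1}.$$

Let $\Phi=\sum_{j\in H}\mu_H/(d_j+1)$. Sum the deviation payoffs over $i$ and subtract (8). No retailer gains in expectation, so
$$0\ge\sum_{j\in H}\mu_H\,\mathbb E\Big[\psi_jW-\frac{n-d_j}4\Big]+\mathbb E\big[s\Phi+\gamma_L(\ell-s)\big]-\mathbb E[\ell(z-X)]-n\,\mathbb EU.\tag{15}$$
The last term is $o(1)$. We bound the other three in turn.

First, by Lemma 3 and (14),
$$\begin{aligned}\mathbb E\Big[\psi_jW-\frac{n-d_j}4\Big]&\ge\frac{n-D_j}{D_j+1}\Big(\mathbb EW-\frac{D_j+1}4\Big)-\frac{\sqrt5\,(n+1)}{D_j^{3/2}}\operatorname{sd}(W)\\&\ge-\frac34-\frac{\sqrt5}2-o(1).\end{aligned}$$
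The core has mass $n$, so the first term of (15) is at least $-(\frac34+\frac{\sqrt5}2)n-o(n)$.

Second, Lemma 3 and the triangle inequality for standard deviations give $\mathbb E\Phi\ge4-o(1)$ and $\operatorname{sd}(\Phi)=O(n^{-1/2})$. Also $\mathbb Es^2\le\mathbb EX^2=O(n^2)$. Hence $\mathbb E[s\Phi]\ge4\,\mathbb Es-o(n)$. Since $\gamma_L\ge4$, the second term of (15) is at least $4\,\mathbb E\ell-o(n)$.

Third, (11), (12) and the bound on $\mathbb EU^2$ give $\mathbb E[\ell(z-X)]\le2\,\mathbb E\ell+O(1)$.

Since $\mathbb E\ell\ge n-o(1)$, the right side of (15) is at least
$$\Big(\frac54-\frac{\sqrt5}2\Big)n-o(n).$$
This is positive for large $n$, a contradiction. ∎

Together, the three theorems determine the order of the risk that survives diversification.

**Corollary 1 (The Limit of Diversification).** *There is an absolute constant $\delta>0$ such that, for all $n\ge2$ and $\varepsilon_0>0$,*
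$$\frac{\delta}{\sqrt n}\le\sup_{\text{chains}}\ \inf_{\text{Nash equilibria}}\rho\le\sqrt{\frac2{n+1}+\varepsilon_0}.$$
*The supremum is over chains with $n$ retailers, independent supplies and fixed prices, all of whose Nash equilibria have granularity at most $\varepsilon_0$.*

*Proof of Corollary 1:* The upper bound is Theorem 1, applied to a symmetric equilibrium. The lower bound follows from Theorem 3 for $n\ge n_0$. For $n<n_0$ it follows from Theorem 2, where granularity tends to zero as $m$ grows. One may take $\delta=1/(3000\,n_0^3)$. ∎

## 7. Conclusion

When retailers choose their suppliers strategically, adding suppliers need not make supply predictable. In the worst case, the risk that remains is of order $1/\sqrt n$ and is set by the number of retailers. To guarantee a Nash equilibrium with the fixed-network bound $\rho^2=O(\varepsilon)$, on the order of $1/\varepsilon$ retailers are necessary and sufficient.

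Two questions remain open. We do not know the optimal dependence on $n$ for i.i.d. suppliers, or for correlated equilibria. We have also taken wholesale prices as given, and do not claim that the prices in our examples arise when suppliers set them strategically.

## References

Amelkin V, Vohra R (2019) Yield uncertainty and strategic formation of supply chain networks. arXiv:1907.09943.

Amelkin V, Vohra R (2020) Strategic formation and reliability of supply chain networks. Working paper, arXiv:1909.08021.

Anupindi R, Akella R (1993) Diversification under supply uncertainty. *Management Science* 39(8):944–963.

Babich V, Burnetas AN, Ritchken PH (2007) Competition and diversification effects in supply chains with supplier default risk. *Manufacturing & Service Operations Management* 9(2):123–146.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities: A Nonasymptotic Theory of Independence* (Oxford University Press).

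Deo S, Corbett CJ (2009) Cournot competition under yield uncertainty: The case of the U.S. influenza vaccine market. *Manufacturing & Service Operations Management* 11(4):563–576.

Elliott M, Golub B, Leduc MV (2022) Supply network formation and fragility. *American Economic Review* 112(8):2701–2747.

Gabaix X (2011) The granular origins of aggregate fluctuations. *Econometrica* 79(3):733–772.

Jovanovic B (1987) Micro shocks and aggregate risk. *Quarterly Journal of Economics* 102(2):395–409.

Kumar P, Seppi DJ (1992) Futures manipulation with "cash settlement." *Journal of Finance* 47(4):1485–1502.

Muermann A, Shore SH (2005) Spot market power and futures market trading. Financial Markets Group Discussion Paper 531, London School of Economics.

Nash J (1951) Non-cooperative games. *Annals of Mathematics* 54(2):286–295.

Newbery DMG (1984) The manipulation of futures markets by a dominant producer. Anderson RW, ed., *The Industrial Organization of Futures Markets* (Lexington Books).

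## Appendix. Proof of Lemma 3

For $x\in[0,1]$, independence gives $\mathbb Ex^d\le e^{-D(1-x)}$. Taking $x=0$ proves the first claim. The second claim is Jensen's inequality.

For the third claim we may assume $D>0$. For every integer $d\ge0$,
$$\frac1{(d+1)^2}\le\frac1{(d+1)(d+2)}+\frac3{(d+1)(d+2)(d+3)}=\int_0^1\Big((1-x)+\tfrac32(1-x)^2\Big)x^d\,dx.$$
Taking expectations gives $\mathbb E(d+1)^{-2}\le D^{-2}+3D^{-3}$. By convexity, $(D+1)^{-2}\ge D^{-2}-2D^{-3}$. Hence $1/(d+1)$ has variance at most $5D^{-3}$.

For $D\ge3$, we have $\sqrt5\,D^{-3/2}\le2/(D+1)$. For $D\le3$, any variable with values in $[0,1]$ has standard deviation at most $1/2\le2/(D+1)$. ∎
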